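# An Instance-Optimal Differentially Private Theil-Sen Estimator for Simple Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a weighted, differentially private Theil-Sen estimator that is optimal for every fixed design and every log-concave noise distribution at once. Up to absolute constants in the error and the privacy parameter, it matches the best private estimator that is told both the design and the noise density. No logarithmic factor is lost, and there is no minimum sample size. The algorithm runs in polynomial time, chooses its own widening parameter, and returns a distribution-free confidence interval whose length obeys the same bound.

## 1. Introduction

Median-of-slopes methods are among the most accurate ways to fit a line to a small dataset under differential privacy (DP) (Alabi et al., 2022). Sarathy and Vadhan (2025) proved a finite-sample bound for one such method, `DPWideTS`, evaluated it for a two-point design with Gaussian noise, and left optimality open.

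Their bound leaves room in three places. Its privacy term contains the logarithm of the ratio between the output range and a widening parameter. Its proof needs a sample size polynomial in the inverse failure probability. Finally, the estimator counts all pairs equally, although the information in a pair depends on both the design and the shape of the noise.

We make two contributions.

1. We characterize the optimal private error for each design, log-concave noise density, range and confidence level. We attain it with one algorithm that knows neither the design nor the noise in advance.
2. We construct confidence intervals of matching length, with coverage valid at every sample size and for every noise density.

### 1.1 Simple linear regression

We observe $n\ge2$ records $(x_i,y_i)$ with $y_i=\beta_0+\beta_1x_i+e_i$. The intercept is unrestricted and $|\beta_1|\le R$.

**Assumption 1.** The $x_i$ are arbitrary fixed numbers, and the $e_i$ are i.i.d. with a density $f$.

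**Assumption 2.** The density $f$ is log-concave.

Assumption 1 is in force throughout. Assumption 2 covers Gaussian, Laplace, logistic, uniform and exponential noise. We never assume symmetry.

Fix a failure probability $p\in(0,1/4]$ and write $L=\ln(1/p)$. Our benchmark $\mathrm{OPT}(\varepsilon)$ is the infimum of all $t$ for which some mechanism $M$ satisfies
$$\Pr(|M-\beta_1|<t)\ge1-p\qquad\text{for all }\beta_0\in\mathbb R,\ |\beta_1|\le R.$$
Here $M$ may depend on $x_1,\dots,x_n$ and $f$, and it need only be $\varepsilon$-DP with respect to changing one *response*.

### 1.2 Overview of results

**Theorem 1 (Main result).** There are an absolute constant $C$ and a polynomial-time algorithm, `DPAdaptTS`, with the following properties. Given the data, $\varepsilon\in(0,1]$, $R$ and $p$, it returns an estimate $\tilde\beta$ and an interval $\tilde I$.

- **(a)** The output is $\varepsilon$-DP with respect to changing a whole record.
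- **(b)** For every design and every noise density, $\Pr(\beta_1\in\tilde I)\ge1-p$.
- **(c)** For every design and every log-concave $f$, with probability at least $1-p^2$,
$$\max\{|\tilde\beta-\beta_1|,\ \mathrm{length}(\tilde I)\}\le C\cdot\mathrm{OPT}(\varepsilon/C).$$

Theorems 3 and 4 give a formula for the benchmark. Proposition 10 extends (c) to heavy-tailed noise such as the Cauchy law.

Table 1 specializes to the design evaluated by Sarathy and Vadhan, in which the $x_i$ are divided evenly between two points at distance $\Delta_x$.

| Estimator | Noise, of scale $\sigma_e$ | Error in units of $\sigma_e/\Delta_x$ |
|---|---|---|
| `DPWideTS`, widening $\theta$ | Gaussian | $\sqrt{\frac Ln}+\frac{\ln(R/p\theta)}{\varepsilon n}+\frac{\theta\Delta_x}{\sigma_e}$ |
| `DPAdaptTS` | Gaussian | $\sqrt{\frac Ln}+\frac L{\varepsilon n}$ |
| `DPAdaptTS` | Gamma, shape $3/2$ | $\varepsilon^{-1/3}(\frac Ln)^{2/3}+\frac L{\varepsilon n}$ |
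| `DPAdaptTS` | Uniform or exponential | $\frac L{\varepsilon n}$ |

*Table 1: Bounds up to constants. The proof of the first row uses $n\gtrsim p^{-2}$ and $n\gtrsim\ln^2(R/p\theta)/(\varepsilon^2L)$. The other rows need only $\varepsilon n\gtrsim L+\ln(2+R\Delta_x/\sigma_e)$.*

We have not optimized our constants, and they are large. The explicit leading constant of `DPWideTS` can nevertheless be kept by projecting that estimate onto $\tilde I$ (Section 6).

### 1.3 Related work

The closest work is Sarathy and Vadhan (2025). In higher dimensions, Brown et al. (2024) privatize least squares under bounds on leverage and residuals. Anderson et al. (2025) give near-optimal efficient estimators for Gaussian covariates and noise, and in that setting they already separate $\log R$ from the accuracy terms. Neither guarantee adapts to the shape of the noise.

Canonne et al. (2019) showed that clamped likelihood ratios give optimal private tests. Our divergence and our clipping follow their idea. McMillan, Smith and Ullman (2022) turn such tests into locally minimax estimators for one-parameter exponential families. Asi et al. (2024) give general mechanisms that are instance-optimal up to logarithmic factors.

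Without privacy, Compton and Valiant (2025) and Compton and Schramm (2026) adapt to mixtures of symmetric log-concave laws, in location and regression respectively, with logarithmic losses. Wang and Gao (2026) obtain constant-factor adaptation for symmetric log-concave location models. We know of no earlier private estimator with the guarantee of Theorem 1(c).

Several of our ingredients are classical:

- Weighting the slopes of Theil (1950) and Sen (1968) by covariate distance goes back to Jaeckel (1972), Scholz (1978) and Sievers (1978).
- Learning rank scores from part of the sample goes back to Hájek (1962).
- Conditioning on unordered pairs appears in Liang and Qin (2000).
- Averaging over disjoint groups is a form of subsample-and-aggregate (Nissim et al., 2007).
- Widening is due to Alabi et al. (2022), and our lower bound is a packing argument (Hardt and Talwar, 2010).

## 2. Preliminaries

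A mechanism is $\varepsilon$-DP if replacing one record changes the probability of every event by a factor of at most $e^\varepsilon$. We use composition and the following standard facts (Dwork and Roth, 2014, Chapter 3), where the statistics have sensitivity $\Delta$.

- Adding $\mathrm{Lap}(\Delta/\varepsilon)$ noise to a statistic is $\varepsilon$-DP.
- Sampling $b$ with density proportional to $e^{-\varepsilon S(b)/(2\Delta)}$ is $\varepsilon$-DP.
- (`AboveThreshold`) Add $\mathrm{Lap}(2\Delta/\varepsilon)$ noise to a threshold and independent $\mathrm{Lap}(4\Delta/\varepsilon)$ noise to each statistic in a sequence. Reporting the first crossing is $\varepsilon$-DP.

Running times refer to real arithmetic. The letters $c,C$ denote positive constants that may change between lines.

For probability measures $P,P'$ define
$$\delta_{P,P'}(\gamma)=\sup_E\,[P(E)-(1+\gamma)P'(E)],\qquad H(P,P')=\int_0^\varepsilon[\delta_{P,P'}(\gamma)+\delta_{P',P}(\gamma)]\,d\gamma .$$
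Then $H\le2\varepsilon$, and $H$ cannot increase when we pass to marginals.

Let $F_d$ be the law of $e_1+d$, and fix a median $\tilde x$ of the $x_i$. Put
$$h(d)=H(F_0,F_d),\qquad D(s)=\sum_{i=1}^n h\big(s(x_i-\tilde x)\big).$$
Both functions are even and continuous. Under Assumption 2 they are nondecreasing on $[0,\infty)$ (Lemma A.3). We write $h_\varepsilon$ and $D_\varepsilon$ when $\varepsilon$ varies.

**Definition.** A radius $t>0$ is *$A$-admissible* if
$$D(s)\ge A\ln\frac{s}{tp}\qquad\text{for all }s\in[t,2R].$$

## 3. `DPAdaptTS` Algorithm

**Weighted signs.** Let $\mathcal P$ be a list of $N$ disjoint pairs of records, and let $b$ be a candidate slope with residuals $r_i=y_i-bx_i$. For a pair $l=\{i,j\}$ set
$$\xi_l=|x_i-x_j|,\qquad \sigma_l=\operatorname{sign}\big((x_i-x_j)(r_i-r_j)\big),\qquad \overline r_l=\max(r_i,r_j).$$
Thus $\sigma_l$ records whether the slope of the pair lies above or below $b$.

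For a nondecreasing function $\omega:\mathbb R\to[1,\infty]$ and a sublist $\mathcal L$, define
$$U(\omega,\mathcal L)=\max\Big\{0,\ \sup_{\kappa>0}\sum_{l\in\mathcal L}(w_l\sigma_l-w_l^2)\Big\},\qquad w_l=\eta\min\{\varepsilon,\ \kappa\,\xi_l\,\omega(\overline r_l)\}.$$
Here $\eta\le1/2$ is a small absolute constant and $0\cdot\infty=0$.

**Learning $\omega$.** For each level $1\le k\le\log_2N$, cut the list into $m_k=\lfloor N/2^k\rfloor$ consecutive groups of $2^k$ pairs. Any remaining pairs belong to no group.

In a group $G$, let $z_j$ be the $2^j$-th largest of the $2^{k+1}$ residuals, for $0\le j\le k$. Let $g_j=z_{j-1}-z_j$ for $j\geq1$. Set $\omega_G(y)=\infty$ for $y>z_0$, and otherwise
$$\omega_G(y)=\min\Big\{2^{k+1},\ \max\Big(\{1\}\cup\{\lceil g_k/g_j\rceil: j\ge1,\ z_j<y\}\Big)\Big\}.$$
A ratio with denominator zero is read as $\infty$. Let $U_G=U(\omega_G,\mathcal P\setminus G)$, and let $U'_G$ be the same quantity for the reflected records $(-x_i,-y_i)$.

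**The scores.** The evidence that $\beta_1>b$ is
$$S^+(b)=\max\Big\{U(1,\mathcal P),\ \max_k\big[S_k-4\ln(1+\varepsilon m_k)\big]\Big\},$$
where
$$S_k=\frac1{2m_k}\sum_{G\text{ at level }k}\big[\min(U_G,\varepsilon m_k)+\min(U'_G,\varepsilon m_k)\big].$$
Define $S^-(b)$ in the same way with each $\sigma_l$ negated. For $\theta\ge0$ let
$$S^{(\theta)}(b)=\max\{S^+(b+\theta),\,S^-(b-\theta)\}.$$

**Algorithm 1 (point estimate).** Let $c_0$ be a small absolute constant.

1. Draw a uniformly random matching with $\lfloor n/2\rfloor$ pairs. Assign each pair by a fair coin to $\mathcal P_1$ or $\mathcal P_2$, ordering both lists independently of the data. Compute the scores from $\mathcal P_1$.
2. Let $W=\int_{-R}^Re^{-c_0S^{(0)}(b)}\,db$. Set $\theta=p^2We^Z$, where $Z\sim\mathrm{Lap}(8c_0)$.
3. Draw $\tilde\beta\in[-R,R]$ with density proportional to $e^{-S^{(\theta)}(b)/16}$.

**Lemma 2.** The scores $S^\pm(b)$ have sensitivity at most $4\varepsilon$. Given the lists, Algorithm 1 is $\varepsilon$-DP. It runs in polynomial time.

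*Proof.* When $\omega$ is fixed, changing a record changes one summand of $U$ by at most $2\varepsilon$. At each level, at most one group has its $\omega_G$ changed. By the truncation, that group changes $S_k$ by at most $\varepsilon$. This gives the sensitivity bound, so steps 2 and 3 are each $\varepsilon/2$-DP.

The scores depend on $b$ only through the order of the residuals and the comparisons $g_k\le i\,g_j$ for integers $i\le n$. They are therefore piecewise constant, with polynomially many breakpoints, each a root of an affine function. On each piece, the supremum over $\kappa$ is that of a piecewise quadratic function with at most $N+1$ pieces. Hence the integral and the sample can be computed exactly. ∎

## 4. Convergence Bound for `DPAdaptTS`

**Theorem 3 (Upper bound).** Under Assumption 2, there is an absolute constant $A\ge3$ such that, for every $A$-admissible $t$, we have $|\tilde\beta-\beta_1|\le2t$ with probability at least $1-7p^4$.

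**Theorem 4 (Lower bound).** Under Assumption 2, if $t>\mathrm{OPT}(\varepsilon)$, then $4t$ is $\frac1{36}$-admissible.

### 4.1 Overview of analysis

Condition on the unordered residuals in every pair. This fixes the weights and leaves the signs independent. When $b<\beta_1$, log-concavity biases every sign upwards.

Pairs weighted by covariate distance times the noise hazard rate have signal and variance both of order $D(\beta_1-b)$. A single group estimates the hazard rate to within a constant factor. Its estimate may be very unstable, but truncating at $\varepsilon m_k$ and averaging over $m_k$ groups restores sensitivity $O(\varepsilon)$. We pay no union bound over noise shapes, which is why no logarithm appears.

### 4.2 Finite-sample behavior of the scores

**Proposition 5.** For every noise density and every fixed list:

- **(i)** $\mathrm E\,e^{S^+(b)/4}\le9$ for $b\ge\beta_1$, and $\mathrm E\,e^{S^-(b)/4}\le9$ for $b\le\beta_1$.
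- **(ii)** $\mathrm E\,e^{S^\pm(b)/8}\le3e^{9D(b-\beta_1)}$ for all $b$.

A pair *straddles* if $\tilde x$ lies weakly between its two covariates. A list is *$t$-representative* if
$$\sum_{l\text{ straddling}}h(s\xi_l)\ge D(s)/512\qquad\text{for all }s\ge t.$$

**Proposition 6.** Under Assumption 2, each of $\mathcal P_1,\mathcal P_2$ is $t$-representative with probability at least $1-2e^{-D(t)/512}$.

**Proposition 7.** For every sufficiently small $\eta$, there are $c_1>0$ and $C_1\ge1$, depending only on $\eta$, such that the following holds. Under Assumption 2, for every fixed $t$-representative list and all $s\ge t$,
$$\mathrm E\,e^{-S^+(\beta_1-s)/16}\le C_1e^{-c_1D(s)},\qquad \mathrm E\,e^{-S^-(\beta_1+s)/16}\le C_1e^{-c_1D(s)}.$$

Theorem 4 is proved in Appendix A, the propositions in Appendix B, and Theorem 3 in Appendix C.

## 5. Evaluating the Bound for Special Cases

**Corollary 8.** Suppose $\lfloor n/2\rfloor$ covariates equal $0$ and the rest equal $\Delta_x$. Let the noise have scale $\sigma_e$ and be one of the following:

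- Gaussian, with $\alpha=1$;
- uniform or exponential, with $\alpha=0$;
- Gamma of shape $1+\alpha$, with $0<\alpha<1$.

Put
$$r=\Big(\frac{L}{\varepsilon^{1-\alpha}n}\Big)^{1/(1+\alpha)}+\frac L{\varepsilon n}.$$
If $\varepsilon n\ge C\big(L+\ln(2+R\Delta_x/\sigma_e)\big)$, then $|\tilde\beta-\beta_1|\le Cr\sigma_e/\Delta_x$ with probability at least $1-p$, and $\mathrm{OPT}(\varepsilon)\ge c\min(R,r\sigma_e/\Delta_x)$. The constants depend only on $\alpha$.

Our proofs also cover smooth noise with heavy tails.

**Definition 9.** For $a\in(0,1]$, let $\mathcal F_a$ consist of the densities with finite Fisher information $\mathcal I$ such that $\Pr(|e_1-e_2|\le d)\ge a\min(1,d\sqrt{\mathcal I})$ for all $d>0$.

Every density with finite Fisher information lies in some $\mathcal F_a$. Indeed, such a density is bounded, so the density of $e_1-e_2$ is continuous and positive at zero.

**Proposition 10.** With $\eta$, $c_0$ and $C$ depending only on $a$, Theorem 1 holds simultaneously for all log-concave densities and all densities in $\mathcal F_a$.

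Both results are proved in Appendix D.

## 6. Confidence Intervals for `DPAdaptTS`

**Algorithm 2 (interval).** Compute the scores from $\mathcal P_2$, and let $\rho_j=2R\cdot2^{-j}$.

1. Draw $Z_0\sim\mathrm{Lap}(8)$ and $Z_1,\dots,Z_n\sim\mathrm{Lap}(16)$ independently.
2. Find the first $j\in\{1,\dots,n\}$ with
$$\min\{S^+(\tilde\beta-\rho_j),\,S^-(\tilde\beta+\rho_j)\}+Z_j\le32\ln(2/p)+Z_0.$$
If there is none, take $j=n+1$.
3. Return $\tilde I=[\tilde\beta-\rho_{j-1},\tilde\beta+\rho_{j-1}]$.

**Theorem 11.** The pair $(\tilde\beta,\tilde I)$ is $\varepsilon$-DP, and $\Pr(\beta_1\in\tilde I)\ge1-p$ for every noise density. Suppose also that Assumption 2 holds and that $t$ is $A$-admissible, for a large enough absolute constant $A$. Then with probability at least $1-p^2$, both $|\tilde\beta-\beta_1|\le2t$ and $\mathrm{length}(\tilde I)\le16t$.

The proof is in Appendix E.

*Proof of Theorem 1.* Parts (a) and (b) are contained in Theorem 11. Since $D\le2n$, Theorem 4 shows that $\mathrm{OPT}$ is positive.

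Let $K=36A$ and $t=8\,\mathrm{OPT}(\varepsilon/K)$. For $s\in[Kt,2R]$, Lemma A.3(i) and Theorem 4 give
$$D_\varepsilon(s)\ge K\,D_{\varepsilon/K}(s/K)\ge A\ln\frac{s}{Ktp}.$$
So $Kt$ is $A$-admissible. As $\mathrm{OPT}$ is nonincreasing in $\varepsilon$, part (c) follows with $C=128K$. ∎

**Keeping a sharp leading constant.** Project any $\varepsilon'$-DP estimate onto $\tilde I$. The result is $(\varepsilon+\varepsilon')$-DP. Whenever $\tilde I$ covers $\beta_1$, its error is at most the smaller of the original error and the length of $\tilde I$.

Running our algorithm with $p^2$ in place of $p$ changes only the constants, because $\ln(s/tp^2)\le2\ln(s/tp)$ for $s\ge t$. The projected `DPWideTS` estimate therefore satisfies both its original bound and Theorem 1(c), with additional failure probability at most $2p^2$.

## 7. Conclusion

For a private slope estimate under log-concave noise, protecting the design and learning the noise shape together cost only constant factors. We have not determined the best constants or treated $\varepsilon\gg1$. Extending the result to several covariates is a natural next step.

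## Appendix A. The Divergence and the Lower Bound

### A.1 General distributions

Let $P,P'$ have densities $\pi,\pi'$. Write $H=H(P,P')$ and
$$J=\int|\pi-\pi'|\min\Big\{\varepsilon,\frac{|\pi-\pi'|}{\min(\pi,\pi')}\Big\}.$$

**Lemma A.1.**

- **(i)** $H\le J\le2H$.
- **(ii)** $\int(\sqrt\pi-\sqrt{\pi'})^2\le2H/\varepsilon$.
- **(iii)** With $\mu=|\pi-\pi'|/(\pi+\pi')$, we have $H\le3\int(\pi+\pi')\,\mu\min(\varepsilon,\mu)$.
- **(iv)** If $0\le v\le\varepsilon$, then $\mathrm E_{P'}v^2\le2\mathrm E_Pv^2+H$.

*Proof.* We have $H=\int\int_0^\varepsilon(|\pi-\pi'|-\gamma\min(\pi,\pi'))_+\,d\gamma$. The inner integral lies between half the integrand of $J$ and that integrand. This proves (i).

The integrand in (ii) is at most $1/\varepsilon$ times that of $J$. Part (iii) follows from $\min\{\varepsilon,2\mu/(1-\mu)\}\le3\min(\varepsilon,\mu)$. For (iv), note that $\mathrm E_{P'}v^2-2\mathrm E_Pv^2\le\varepsilon^2\delta_{P',P}(1)\le H$. ∎

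**Lemma A.2.** Let $P=\prod_iP_i$ and $P'=\prod_iP'_i$. Suppose $u\ge0$ changes by a factor of at most $e^\varepsilon$ when one coordinate changes. Then
$$(\mathrm E_{P'}u)^2\le\exp\Big(18\sum_iH(P_i,P'_i)\Big)\,\mathrm E_Pu^2.$$

*Proof.* Start with one coordinate. Let $\phi$ be $\pi'/\pi-1$ clipped to $[-\varepsilon/2,\varepsilon/2]$, and let $\zeta=\pi'-\pi(1+\phi)$. Comparing integrands gives $\mathrm E_P\phi^2\le J$ and $\int|\zeta|\le2J/\varepsilon$. Also $\int\zeta=-\mathrm E_P\phi$.

With $\bar u=\mathrm E_Pu$, we have $|u-\bar u|\le2\varepsilon\bar u$ everywhere. Hence $\int u\zeta\le\bar u(4J-\mathrm E_P\phi)$, and so
$$\mathrm E_{P'}u\le\mathrm E_P[u\psi],\qquad \psi=1+\phi-\mathrm E_P\phi+4J\ge0.$$
Moreover, $\mathrm E_P\psi^2\le(1+4J)^2+J\le e^{18H}$.

The function $\psi$ does not depend on $u$. Applying the inequality one coordinate at a time gives $\mathrm E_{P'}u\le\mathrm E_P[u\prod_i\psi_i]$. Cauchy–Schwarz finishes the proof. ∎

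### A.2 Log-concave noise

Let $F$ be the noise distribution function, $\bar F=1-F$, and $y_*$ its median. For log-concave $f$, both $F$ and $\bar F$ are log-concave (Bagnoli and Bergstrom, 2005). So the hazard rate $\lambda=f/\bar F$ is nondecreasing and $f/F$ is nonincreasing. For $y<y'$ in the interior of the support, this gives
$$1\le\frac{\lambda(y')}{\lambda(y)}\le\frac{F(y')\bar F(y)}{F(y)\bar F(y')}.\tag{1}$$
It also gives $-f/\bar F\le(\ln f)'\le f/F$ almost everywhere on the support. Concavity of $\ln f$ gives
$$f(u)f(v)\ge f(u')f(v')\quad\text{if }u+v=u'+v'\text{ and }u,v\in[u',v'].\tag{2}$$

Let $\lambda_+(y)=\lambda(\max(y,y_*))$ and $\lambda_-(y)=(f/F)(\min(y,y_*))$, each taken to be $\infty$ where its denominator vanishes. Reflecting the noise exchanges their roles.

**Lemma A.3.** Let $f$ be log-concave and $d\ge0$.

- **(i)** $h$ is nondecreasing on $[0,\infty)$, and $h_\varepsilon(d)\ge K\,h_{\varepsilon/K}(d/K)$ for all $K\ge1$.
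- **(ii)** $\Psi(d):=\mathrm E\min\{\varepsilon,d\lambda_+(e_1)\}^2\le24h(d)$.

*Proof.* By (2), the function $f(y-d)-(1+\gamma)f(y)$ is nonnegative to the right of any point where it is positive. Therefore
$$\delta_{F_d,F_0}(\gamma)=\sup_y\,[\bar F(y)-(1+\gamma)\bar F(y+d)],\tag{3}$$
which is nondecreasing in $d$.

Let $\rho=\bar F(y+d/K)/\bar F(y)$, and suppose $(1+\gamma/K)\rho<1$. Log-concavity of $\bar F$ gives
$$(1+\gamma)\bar F(y+d)\le\big((1+\gamma/K)\rho\big)^K\bar F(y)\le(1+\gamma/K)\bar F(y+d/K).$$
Thus $\delta_{F_d,F_0}(\gamma)\ge\delta_{F_{d/K},F_0}(\gamma/K)$. Reflection gives the same statements for $\delta_{F_0,F_d}$. Integrating over $\gamma$ proves (i).

For (ii), fix $0<\gamma\le\varepsilon$. The set $\{d\lambda>\gamma\}$ is empty or is a half-line with a finite left endpoint $y$. In the latter case $\bar F(y+d)\le e^{-\gamma}\bar F(y)$, so (3) gives
$$\delta_{F_d,F_0}(\gamma/2)\ge(1-e^{-\gamma/2})\bar F(y)\ge\tfrac\gamma3\Pr(d\lambda(e_1)>\gamma).$$
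It follows that
$$\mathrm E\min\{\varepsilon,d\lambda(e_1)\}^2=\int_0^\varepsilon2\gamma\Pr(d\lambda(e_1)>\gamma)\,d\gamma\le12h(d).$$
Replacing $\lambda$ by $\lambda_+$ at most doubles this expectation. ∎

**Lemma A.4.** Let $r\sim F_d$ and $r'\sim F_{d'}$ be independent, with $f$ log-concave and $\Delta=d-d'>0$. Let $\overline r,\underline r$ be their maximum and minimum, and put $\mu=\mathrm E[\operatorname{sign}(r-r')\mid\overline r,\underline r]$. Then:

- **(i)** $\mu\ge0$ and $\mathrm E[\mu\min(\varepsilon,\mu)]\ge h(\Delta)/6$.
- **(ii)** If $d\ge0\ge d'$, then $\mu\le4\Delta\big(\lambda_+(\overline r)+\lambda_-(\underline r)\big)$.

*Proof.* We have $\mu=(q-q')/(q+q')$, where
$$q=f(\overline r-d)f(\underline r-d'),\qquad q'=f(\underline r-d)f(\overline r-d').$$
By (2), $q\ge q'$. Passing to the first marginal and using Lemma A.1(iii),
$$h(\Delta)\le H(F_d\times F_{d'},\,F_{d'}\times F_d)\le6\,\mathrm E[\mu\min(\varepsilon,\mu)].$$

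For (ii), we may assume that $\Delta\lambda_+(\overline r)$ and $\Delta\lambda_-(\underline r)$ are both at most $1/4$. To the right of the median,
$$0\ge(1/\lambda)'=-1-(\ln f)'/\lambda\ge-1-\bar F/F\ge-2.$$
Also $1/\lambda\to0$ at a finite right endpoint of the support, since $\int\lambda$ diverges there. So $1/\lambda_+$ is $2$-Lipschitz on $\mathbb R$, and $\lambda_+(\overline r+\Delta)\le2\lambda_+(\overline r)$. Similarly, $\lambda_-(\underline r-\Delta)\le2\lambda_-(\underline r)$.

The interval $[\underline r-\Delta,\overline r+\Delta]$ therefore lies in the interior of the support, and on it
$$-2\lambda_+(\overline r)\le(\ln f)'\le2\lambda_-(\underline r).$$
It contains all four arguments of $f$ in $q$ and $q'$. Hence $\mu\le\frac12\ln(q/q')\le\Delta(\lambda_+(\overline r)+\lambda_-(\underline r))$. ∎

### A.3 Proof of Theorem 4

Let $M$ have error less than $t$ with probability at least $1-p$ for all parameters. Fix $s\in[4t,2R]$ and put $j_0=\lfloor s/2t\rfloor\ge s/4t$.

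For $0\le j\le j_0$, let $b_j=-R+2tj$, and let $P_j$ be the law of the responses $b_j(x_i-\tilde x)+e_i$. Let $u_j(y)=\Pr(|M(y)-b_j|<t)$. These events are disjoint, so $\sum_{j\ge1}\mathrm E_{P_0}u_j\le p$.

By privacy, Lemma A.2 applies to each $u_j$ and gives $(1-p)^2\le e^{18D(s)}\mathrm E_{P_0}u_j$. Sum over $j\ge1$ and use $(1-p)^2\ge\sqrt p$. This yields
$$18D(s)\ge\ln\frac s{4t}+\frac L2\ge\frac12\ln\frac s{4tp}.\qquad∎$$

## Appendix B. Finite-Sample Behavior of the Scores

Negating $x$ and $b$ exchanges $S^+$ and $S^-$, so we treat only $S^+$. The scores are unchanged by a common translation of the residuals. At $b=\beta_1-s$ we may therefore take
$$r_i=e_i+d_i,\qquad d_i=s(x_i-\tilde x).$$

### B.1 Proof of Proposition 5

Fix a nondecreasing $\omega$ and a sublist, and suppose $b\ge\beta_1$.

*Reduction to fair signs.* Pairs with $\xi_l=0$ contribute nothing, so discard them. In a pair with $x_i>x_j$ we have $d_i\le d_j$. Since $\omega$ is nondecreasing, $w_l\sigma_l$ is nondecreasing in $r_i$. Almost surely the summand equals $w_l\sigma_l-(w_l\sigma_l)^2$, and $v\mapsto v-v^2$ increases on $[-1/2,1/2]$.

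Raising $d_i$ to $d_j$ can therefore only increase $U$. After this change each pair is exchangeable. Conditioning on the unordered residuals then fixes the weights and leaves independent fair signs.

*The supremum over $\kappa$.* Order the pairs by decreasing $\xi_l\omega(\overline r_l)$. Write $T(\kappa)=\sum w_l\sigma_l$ and $V(\kappa)=\sum w_l^2$. The weights are continuous, nondecreasing and eventually constant in $\kappa$.

Suppose $\{\kappa:V(\kappa)\le v\}$ is nonempty, and let $w^*$ be the largest weight vector on this set. For every $\kappa$ in the set, $w_l/w_l^*$ lies in $[0,1]$ and is nonincreasing in $l$. Summation by parts gives
$$T(\kappa)\le\max_{m\ge0}\sum_{l\le m}w_l^*\sigma_l.$$
By Hoeffding's maximal inequality, the right side exceeds $v$ with probability at most $e^{-v/2}$.

If $T(\kappa)-V(\kappa)>u>0$, then $V(\kappa)\le iu<T(\kappa)$ for some integer $i\ge1$. Hence
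$$\Pr(U>u)\le\min\Big\{1,\sum_{i\ge1}e^{-iu/2}\Big\}\le2e^{-u/2},$$
and integrating gives $\mathrm E\,e^{U/4}\le3$.

*Groups and levels.* This bound applies to $U_G$ after conditioning on the records of $G$, and to $U'_G$ by reflection. Jensen's inequality gives $\mathrm E\,e^{S_k/4}\le3$.

Levels with $\varepsilon m_k\le1$ are irrelevant, because there $S_k\le\varepsilon m_k\le4\ln(1+\varepsilon m_k)$. Since $m_k\ge2m_{k+1}$, the other levels satisfy $\sum_k(1+\varepsilon m_k)^{-1}\le2$. Thus $\mathrm E\,e^{S^+/4}\le3+6$, which proves (i).

For (ii), apply Lemma A.2 to $u=e^{S^+/8}$, comparing $\prod_iF_{d_i}$ with $\prod_iF_0$. ∎

### B.2 Proof of Proposition 6

Fix $s$, and order the records so that the numbers $h_i=h(d_i)$ are nonincreasing. If $n$ is odd, add a dummy record whose partner is discarded.

For $i=1,\dots,\lceil n/8\rceil$, take the first unmatched record and reveal its partner and the pair's coin. This record has value at least $h_{2i-1}$. If its value is positive, at least $n/2$ records lie weakly on the other side of $\tilde x$, and fewer than $n/4$ have been used. So with conditional probability at least $1/8$, the pair straddles and joins the chosen list. It then contributes at least $h_{2i-1}$ to
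$$X(s)=\sum_{l\text{ straddling}}h(s\xi_l).$$

We have $1-e^{-v/2}\ge v/4$ on $[0,2]$ and $\sum_{i\le\lceil n/8\rceil}h_{2i-1}\ge D(s)/8$. Hence $\mathrm E\,e^{-X(s)/2}\le e^{-D(s)/256}$, and
$$\Pr\big(X(s)\le D(s)/256\big)\le e^{-D(s)/512}.$$

We may assume $D(t)>0$. For each $j\ge0$, apply this bound at the smallest $s\ge t$ with $D(s)=2^jD(t)$, if there is one. A union bound and the monotonicity of $X$ and $D$ finish the proof. ∎

### B.3 One group estimates the hazard rate

Let $\lambda_0=\lambda(y_*)$ and $\nu=2^{k+1}$. Call a group *good* if both of the following hold:

- $\lambda_0\omega_G(y)\ge\lambda_+(y)/B$ for all $y$;
- $\lambda_0\omega_G(y)\le B\lambda_+(y)$ whenever $\bar F(y)>B/\nu$.

**Lemma B.1.** There is an absolute constant $B\ge1$ such that $\nu$ i.i.d. draws from a log-concave $f$ form a good group with probability at least $3/4$.

*Proof.* The variable $V_j=\bar F(z_j)$ is the $2^j$-th smallest of $\nu$ independent uniforms. By the representation of Rényi (1953),
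$$\Gamma_j:=\ln(V_j/V_{j-1})\overset{d}{=}\sum_{i=2^{j-1}}^{2^j-1}E_i/i,$$
where the $E_i$ are independent standard exponentials. This law does not depend on $\nu$. It has mean in $[1/2,1]$ and variance at most $2^{1-j}$.

Chebyshev's inequality gives summable bounds on $\Pr(\Gamma_j\notin[1/4,2])$, and each $\Gamma_j$ is almost surely positive and finite. Also, uniformly over $\nu\ge4$, the variable $\nu V_0$ is tight in $(0,\infty)$, and $V_k\sim\mathrm{Beta}(\nu/2,\nu/2+1)$ is tight in $(0,1)$. So for an absolute constant $C$, with probability at least $3/4$,
$$\nu V_0,\ V_k,\ 1-V_k,\ \Gamma_1,\dots,\Gamma_k\in[1/C,C].$$

Work on this event. By (1), $\lambda$ varies by a bounded factor on each interval $[z_j,z_{j-1}]$, and also between $z_k$ and $y_*$. Since $\int_{z_j}^{z_{j-1}}\lambda=\Gamma_j$, we get $1/g_j\asymp\lambda_+(y)$ on that interval. We also get $1/g_k\asymp\lambda_0\asymp\lambda_+(y)$ for $y\le z_k$.

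For $y\le z_0$, (1) gives $1\le\lambda_+(y)/\lambda_0\le C\nu$. As $\lambda_+$ is nondecreasing, the rounding, the maximum and the cap in $\omega_G$ each cost only a constant factor. Thus $\lambda_0\omega_G\asymp\lambda_+$ on $(-\infty,z_0]$.

For $y>z_0$, we have $\omega_G(y)=\infty$ and $\bar F(y)\le C/\nu$. ∎

### B.4 Proof of Proposition 7

Write $D=D(s)$. Since $S^+\ge0$, we may assume that $D$ exceeds a large constant. It suffices to show that $S^+\ge cD$ with probability at least $1-Ce^{-cD}$. Call events of this probability *likely*. The constants in Steps 1–3 do not depend on $\eta$.

Let $\mathcal G$ be generated by the unordered residuals $\{\overline r_l,\underline r_l\}$ of all pairs. Every $\omega_G$ and every weight is $\mathcal G$-measurable. Given $\mathcal G$, the signs are independent, with means $\mu_l\ge0$ by Lemma A.4.

We use two standard bounds. If $X$ is a sum of independent $[0,1]$-valued variables, then
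$$\mathrm E\,e^{-X}\le e^{-\mathrm EX/2},\qquad \mathrm E\,e^{X}\le e^{2\mathrm EX}.\tag{4}$$

*Step 1: signal.* Define the ideal weights
$$v_l=\min\{\varepsilon,s\xi_l\lambda_+(\overline r_l)\},\qquad v'_l=\min\{\varepsilon,s\xi_l\lambda_-(\underline r_l)\}.$$
The list is representative, so by Lemma A.4 and (4) it is likely that
$$4\sum_l\mu_l(v_l+v'_l)\ \ge\sum_{l\text{ straddling}}\mu_l\min(\varepsilon,\mu_l)\ \ge\ cD.\tag{5}$$

*Step 2: variance.* For $l=\{i,j\}$, Lemma A.1(iv) gives
$$\mathrm E\,v_l^2\le4\Psi(s\xi_l)+h(d_i)+h(d_j).$$
We have $s\xi_l\le2\max(|d_i|,|d_j|)$ and $\Psi(2d)\le4\Psi(d)$. So Lemma A.3(ii) yields $\mathrm E\,v_l^2\le385(h(d_i)+h(d_j))$. The same holds for $v'_l$. By (4), it is likely that
$$\sum_l(v_l^2+v_l'^2)\le CD.\tag{6}$$

*Step 3: weights available to the algorithm.* We find $\mathcal G$-measurable vectors $u$ such that $\eta u$ is one of the weight vectors in the relevant supremum, and
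$$\sum_l\mu_lu_l\ge c_2D,\qquad\sum_lu_l^2\le C_2D.\tag{7}$$

First suppose $\varepsilon\lfloor N/2\rfloor<64D$. In $U(1,\mathcal P)$, a large $\kappa$ gives $u_l=\varepsilon\mathbf 1\{\xi_l>0\}$. Then (7) follows from (5) and $\varepsilon N\le192D$.

Otherwise, take the largest $k$ with $\varepsilon m_k\ge64D$ and write $m=m_k$. Then $64D\le\varepsilon m\le192D$.

At least half of the groups at this level have $\sum_{i\in G}h(d_i)\le2D/m\le\varepsilon/32$. By Lemma A.1(ii) and subadditivity of the squared Hellinger distance, the residuals of such a group are within total variation $1/4$ of an i.i.d. sample from $f$. By Lemma B.1, each such group is good with probability at least $1/2$, independently of the others.

Since $m\ge64D$, it is likely that at least $m/8$ groups are good. The same holds for the reflected data.

Let $\mathcal T=\{y:\bar F(y)\le B/\nu\}$. Lemma A.1(iv) and $2N\le(m+1)\nu$ give
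$$\mathrm E\sum_l\varepsilon^2\mathbf 1\{\overline r_l\in\mathcal T\}\le2B\varepsilon^2(m+1)+D\le CD.$$
By (4), it is likely that this sum and its reflected counterpart are both at most $CD$.

Condition on a value of $\mathcal G$ for which all these events hold. By (5) and symmetry, we may assume $\sum_l\mu_lv_l\ge cD$. For a good group $G$, take $\kappa=s\lambda_0$. On pairs outside $G$, the weights $u_l=\min\{\varepsilon,\kappa\xi_l\omega_G(\overline r_l)\}$ satisfy
$$v_l/B\le u_l\le Bv_l+\varepsilon\mathbf 1\{\overline r_l\in\mathcal T\}.$$
Set $u_l=0$ on $G$. At most one group carries more than half of $\sum_l\mu_lv_l$. Together with (6), this gives (7) for at least $m/8-1$ groups.

*Step 4: the signs.* Let $\eta\le c_2/(4C_2)$. Given $\mathcal G$ and (7), Hoeffding's inequality gives $\sum_lu_l\sigma_l\ge c_2D/2$, except with probability $e^{-cD}$. In that case
$$\sum_l(\eta u_l\sigma_l-\eta^2u_l^2)\ge\eta c_2D/4.$$
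This settles the first case of Step 3.

In the second case, Markov's inequality makes it likely that at least half of the groups found in Step 3 have $U_G\ge\eta c_2D/4$. Since $\varepsilon m\ge64D$, we get $S_k\ge c\eta D$. The penalty is at most $4\ln(1+192D)$, which is less than half of this for large $D$. ∎

## Appendix C. Proof of the Convergence Bound

Fix $\eta$ as in Proposition 7. Set $c_0=\min(1/48,c_1/144)$, and then take $A$ sufficiently large. If $t>R$ the claim is trivial, so assume $t\le R$.

Since $D(t)\ge AL$, the list $\mathcal P_1$ is $t$-representative except with probability $p^4$. Fix such a list, and define
$$\theta_*=\max_{t\le s\le2R}\ s\,e^{-c_1D(s)/2},$$
attained at $s=s_*$.

*Step 1: $p^5\theta_*\le\theta\le t$.* Except with probability $p^4$ we have $|Z|\le L$, and so $p^3W\le\theta\le pW$.

By Proposition 7, Jensen's inequality and admissibility, the part of $W$ coming from $|b-\beta_1|>t$ has expectation at most
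$$2C_1\int_t^{2R}(tp/s)^{16c_0c_1A}\,ds\le p^4t.$$
Except with probability $p^4$, therefore, $W\le3t$ and $\theta\le t$.

For the lower bound, choose an interval of length $s_*/2$ inside $[-R,R]$ with $\beta_1$ as an endpoint. Let $\bar S$ be the average of $S^{(0)}$ over it. Proposition 5(ii) and Jensen's inequality give $\mathrm E\,e^{\bar S/8}\le6e^{9D(s_*)}$. So, except with probability $p^4$, we have $\bar S\le72D(s_*)+48L$. Then
$$W\ge\tfrac12s_*e^{-c_0\bar S}\ge\tfrac12p\,\theta_*\ge p^2\theta_*.$$

*Step 2: mass far from $\beta_1$.* For every $\theta\le t$, the unnormalized mass of $\{|b-\beta_1|>2t\}$ is at most
$$X=\int_t^{2R}\big(e^{-S^+(\beta_1-s)/16}+e^{-S^-(\beta_1+s)/16}\big)\,ds.$$
On this range $e^{-c_1D(s)}\le(\theta_*/s)(tp/s)^{c_1A/2}$. Proposition 7 therefore gives $\mathrm EX\le2C_1\theta_*p^{c_1A/2}$. Except with probability $p^4$,
$$X\le2C_1\theta_*p^{c_1A/2-4}.$$

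*Step 3: mass near $\beta_1$.* For $j\ge1$, put $\theta_j=2^jp^5\theta_*$ and
$$Y_j=\frac1{\theta_j}\int_0^{\theta_j}\big(S^+(\beta_1+s)+S^-(\beta_1-s)\big)\,ds.$$
Proposition 5(i) and Jensen's inequality give $\mathrm E\,e^{Y_j/8}\le9$. So, except with probability $p^4$, we have $e^{Y_j/8}\le18j^2p^{-4}$ for all $j$.

By Step 1, some $j\ge1$ satisfies $2\theta\le\theta_j<4\theta$. Choose an interval of length $\theta$ inside $[-R,R]$ with $\beta_1$ as an endpoint. The average of $S^{(\theta)}$ over it is at most $4Y_j$. By Jensen's inequality, its unnormalized mass is at least
$$\theta e^{-Y_j/4}\ge\frac{2^jp^5\theta_*}{4}\cdot\frac{p^8}{324j^4}\ge c\,p^{13}\theta_*.$$

On these events, step 3 of Algorithm 1 returns a point with $|\tilde\beta-\beta_1|>2t$ with probability at most $Cp^{c_1A/2-17}\le p^4$. We excluded six events of probability at most $p^4$ each, so the total failure probability is at most $7p^4$. ∎

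## Appendix D. Evaluating the Bound

### D.1 Proof of Proposition 10

Let $f\in\mathcal F_a$. Put $u=|d|\sqrt{\mathcal I}$ and $\bar h(d)=2\min(1,u)\min(\varepsilon,u)$. Cauchy–Schwarz gives
$$\int\big(\sqrt{f(y)}-\sqrt{f(y-d)}\big)^2dy\le u^2/4,\qquad\int|f(y)-f(y-d)|\,dy\le\min(2,u).$$
By Lemma A.1(i) and (iii), $h(d)\le\min(\tfrac32u^2,\varepsilon u,2\varepsilon)\le\bar h(d)$.

Replace $h$ by $\bar h$ in the definitions of $D$, admissibility and representative lists. The function $\bar h$ is continuous, is at most $2$, dominates $h$, and satisfies both conclusions of Lemma A.3(i). Apart from Proposition 7, the proof of Theorem 1 uses only these properties.

To prove Proposition 7 in this setting, use $U(1,\mathcal P)$ with $\kappa=s\sqrt{\mathcal I}$. Put $u_l=\kappa\xi_l$. The weights $w_l=\eta\min(\varepsilon,u_l)$ are deterministic, and the signs are independent with $\mathrm E\sigma_l\ge a\min(1,u_l)$.

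Let $X=\sum_l\min(1,u_l)\min(\varepsilon,u_l)$. For a representative list, $X\ge D(s)/1024$. When $\eta\le a/4$, Hoeffding's lemma gives
$$\mathrm E\,e^{-S^+(\beta_1-s)/16}\le\exp\Big(-\frac{\eta aX}{16}+\frac{\eta^2X}{16}+\frac{\eta^2X}{512}\Big)\le e^{-\eta aX/32}.$$
Finally, choose $\eta$ and $c_1$ small enough to serve both classes of densities. ∎

### D.2 Proof of Corollary 8

Rescale so that $\sigma_e=\Delta_x=1$, and take $\tilde x=1$. Then $D(s)=\lfloor n/2\rfloor h(s)$. We claim that
$$h(d)\asymp\varepsilon\min(1,d)\min(1,d/\varepsilon)^\alpha.\tag{8}$$
Since $h$ is nondecreasing and at most $2\varepsilon$, it suffices to check this for small $d$. We use Lemma A.1(i).

- **Gaussian.** The upper bound is in Appendix D.1. The range $y\in[1,2]$, where the log-likelihood ratio has order $d$, gives the lower bound.
- **Uniform and exponential.** The total variation distance has order $d$, and so does the mass of the set where exactly one density vanishes.
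- **Gamma.** The range $y\le2d$ contributes $O(\varepsilon d^{1+\alpha})$, and $y\ge\alpha/4$ contributes $O(d\min(\varepsilon,d))$. In between, the log-likelihood ratio has order $d/y$. This range dominates, contributing on the order of
$$\int_{2d}^{\alpha/4}d\,y^{\alpha-1}\min(\varepsilon,d/y)\,\mathrm dy\asymp\varepsilon d\min(1,d/\varepsilon)^\alpha.$$

Take $t=Kr$ for a large constant $K$. The condition on $\varepsilon n$ ensures $t\le1$. For $t\le s\le1$, (8) gives
$$D(s)\ge cKLs/t\ge cK\ln(s/tp).$$
For $1<s\le2R$, we have both $D(s)\ge D(1)\ge cK\ln(1/tp)$ and $D(s)\ge c\varepsilon n\ge K\ln s$. So $t$ is $A$-admissible for large $K$, and Theorem 3 applies.

Conversely, every $\frac1{36}$-admissible $t\le2R$ has $D(t)\ge L/36$. By (8), this forces $t\ge cr$. Theorem 4 then gives the lower bound. ∎

## Appendix E. Confidence Intervals

We prove Theorem 11.

*Privacy.* Fix the two lists. If the changed record is in $\mathcal P_1$, then $\tilde\beta$ is $\varepsilon$-DP and Algorithm 2 is post-processing. If it is in $\mathcal P_2$, the law of $\tilde\beta$ is unchanged, and Algorithm 2 is `AboveThreshold` applied to the negated statistics, which have sensitivity $4\varepsilon$. An unmatched record has no effect.

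*Coverage.* Condition on the lists and on $\tilde\beta$. This does not alter the law of the records in $\mathcal P_2$. Let $T_j$ be the minimum in step 2 of Algorithm 2.

If $\tilde\beta=\beta_1$ there is nothing to prove. Otherwise let $j\ge1$ be the first index with $\rho_j<|\tilde\beta-\beta_1|$. The interval misses $\beta_1$ only if $j\le n$ and the algorithm continues past step $j$.

Proposition 5(i) applies to one of the two scores in $T_j$, so $\mathrm E\,e^{T_j/32}\le9^{1/8}$. Also $\mathrm E\,e^{(Z_j-Z_0)/32}=\frac43\cdot\frac{16}{15}$. The product of these is less than $2$, so Markov's inequality gives
$$\Pr\big(T_j+Z_j-Z_0>32\ln(2/p)\big)\le p.$$

*Length.* If $t>R$ the claim is trivial, so assume $t\le R$. Except with probability $8p^4$, we have $|\tilde\beta-\beta_1|\le2t$ and $\mathcal P_2$ is $t$-representative. Condition on such lists and such a $\tilde\beta$.

If $\rho_j\ge4t$, the two test points lie on opposite sides of $\beta_1$, each at distance at least $\rho_j/2$. By Proposition 7 and the inequalities of Jensen and Markov, the probability of stopping at step $j$ is at most
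$$\frac Cp\,e^{-c_1D(\rho_j/2)/2}\le\frac Cp\Big(\frac{2tp}{\rho_j}\Big)^{c_1A/2}.$$
For large $A$, these probabilities sum to at most $p^4$.

If no such stop occurs, the returned radius is less than $8t$ or equals $\rho_n$. Admissibility at $s=2R$ and $D\le2n$ give $t\ge2Re^{-2n/A}\ge\rho_n$. So the length is at most $16t$, and the total failure probability is at most $9p^4\le p^2$. ∎
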